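# On the Complexity of Continual Learning without Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner must make progress on a new task while retaining every earlier one. We determine, up to logarithmic factors, how many oracle calls this requires for smooth nonconvex losses. Suppose there are $K$ previous tasks, the example losses are $L$-smooth with gradient variance $\sigma^2$, and the new task has initial gap $\Delta$. For small $\epsilon$, reaching a constrained $\epsilon$-stationary point while no previous loss rises by more than $\delta$ takes

$$\tilde\Theta\left(\frac{\Delta^2}{\delta^2}\left(\frac{L\sigma\Delta}{\epsilon^3}+\frac{K\sigma^2}{\epsilon^2}\right)\right)$$

calls. The number of protected tasks thus enters only the lower-order term. Our algorithm keeps every task within tolerance at every iterate, and it needs neither a constraint qualification nor bounded gradients. We also show that adaptive step sizes alone cannot attain this rate. Any method that chooses the replayed tasks uniformly, or by another schedule fixed in advance, pays a factor $K$ in the leading term.

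## 1 Introduction

A model trained on a sequence of tasks tends to lose what it learned earlier. Memory-based methods counter this by replaying old examples. GEM [Lopez-Paz and Ranzato, 2017] states the goal as a constrained problem: reduce the loss $g$ of the current task without raising the loss $f_k$ of any previous task,

$$\min_x\ g(x)\quad\text{subject to}\quad f_k(x)\le f_k(x^0),\quad k=1,\dots,K. \tag{1}$$

GEM computes a gradient for every task at every step. A-GEM [Chaudhry et al., 2019] avoids this cost by constraining only the average previous loss, which leaves individual tasks unprotected.

Han et al. [2023] brought nonconvex finite-sum analysis to this setting. They observed that the projected updates of GEM and A-GEM need not satisfy the loss constraints. They isolated a cumulative forgetting term and proposed NCCL, which reduces it through adaptive step sizes. Their guarantee bounds $\min_t\mathbb E\|\nabla f(x^t)\|^2$ for the average previous loss $f$. This minimum vanishes whenever training starts at a stationary point of $f$, so it does not limit how much is forgotten later.

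Their work therefore leaves three questions open. How much does it cost to converge on the current task while provably retaining the old ones? Must the cost be multiplied by the number of tasks? What has to be adapted in order to attain it? We answer all three under their smoothness and variance assumptions and in their oracle model.

- We prove matching upper and lower bounds in all problem parameters (Theorem 4.1). Limiting forgetting to $\delta$ multiplies the cost of ordinary training by $(\Delta/\delta)^2$. To leading order, protecting $K$ tasks separately costs no more than protecting one.
- We obtain the optimal leading term for a memory of $n$ examples, even when each example is protected separately (Theorem 4.3). The guarantee also extends to a sequence of tasks, with no accumulation of forgetting (Corollary 4.4).
- We prove that uniform replay loses a factor $K$, whatever its step sizes (Theorem 5.1). Our method avoids this loss by adapting the replay distribution. Its main new ingredient is a stiffened penalty that keeps the task weights nearly constant over long stretches of training.

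## 2 Related Work

**Memory-based methods.** GEM visits all previous tasks at each step, while A-GEM and NCCL sample the memory uniformly. Aljundi et al. [2019] prioritize the examples that suffer most from interference. De Lange et al. [2023] document a temporary drop on old tasks early in training, called the stability gap. Our results justify prioritization and show that temporary forgetting can be limited at no extra minimax cost.

**Stochastic constraints in the nonconvex setting.** The closest work treats (1) by penalty methods. Li et al. [2024] weight tasks by running estimates of their forgetting and find an $\epsilon$-KKT point in $O(\epsilon^{-7})$ iterations. X. Chen et al. [2025] improve this to $O(\epsilon^{-5})$, with the number of constraints multiplying the bound. Both assume a constraint qualification and guarantee approximate feasibility only at the output. Cui et al. [2026] review further rates for stochastic constraints.

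For smooth compositions of $K$ equally sized finite sums with $n$ examples in total, Jiang et al. [2026] obtain $O(\sqrt{Kn}\,\epsilon^{-2})$. Additive dependence on $K$ is known for convex multi-distribution learning [Haghtalab et al., 2022].

**Optimization tools and lower bounds.** We use recursive variance reduction [Nguyen et al., 2017, Fang et al., 2018], exponential potentials [Plotkin et al., 1995] and prox-linear steps [Drusvyatskiy and Paquette, 2019]. Carmon et al. [2021] stabilize softmax weights by staying in a small ball. We need stability over much longer distances and obtain it by a different mechanism.

Our lower bounds use the chain method of Carmon et al. [2020] and Arjevani et al. [2023]. For one task with individually smooth losses, Peng et al. [2026] prove an $\Omega(\sqrt n\,\epsilon^{-2})$ bound, and Q. Chen et al. [2026] prove $\tilde\Omega(\epsilon^{-3})$ with sample reuse. Lemma A.3 is a self-contained variant of these results, and we claim no novelty for its rates.

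## 3 Preliminaries

Let $P_1,\dots,P_K$ index the stored examples of the previous tasks, and let $P_0=C$ index the current task. Example $i$ has loss $\ell_i$ on a Euclidean space of any finite dimension. Write

$$f_k=\frac1{|P_k|}\sum_{i\in P_k}\ell_i,\qquad g=f_0,\qquad F_k(x)=f_k(x)-f_k(x^0).$$

The vector $F=(F_1,\dots,F_K)$ measures forgetting relative to the initial model $x^0$.

**Assumption 3.1.** There are positive constants $L,\sigma,\Delta$ such that:

1. every $\nabla\ell_i$ is $L$-Lipschitz;
2. $\frac1{|P_k|}\sum_{i\in P_k}\|\nabla\ell_i(x)-\nabla f_k(x)\|^2\le\sigma^2$ for all $x$ and $0\le k\le K$;
3. $g(x^0)-\inf g\le\Delta$.

Fix $\epsilon>0$, a tolerance $0<\delta\le\Delta$ and a multiplier scale $\rho\in[1,\infty]$. Put $\bar\rho=\min\{\rho,\Delta/\delta\}$.

**Definition 3.2.** A model $x$ is *safe* if $\max_kF_k(x)\le\delta$. A safe model is a *solution* if some $\lambda\in\mathbb R^K_{\ge0}$ satisfies $\lambda_k=0$ whenever $F_k(x)<\delta/2$, and

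$$\Big\|\nabla g(x)+\sum_{k=1}^K\lambda_k\nabla f_k(x)\Big\|\le\epsilon\max\{1,\|\lambda\|_1/\rho\}. \tag{2}$$

A previous task may thus block progress only after using half of its allowance. The main case is $\rho=\infty$, the unscaled KKT condition. It says that the GEM update, computed with respect to these tasks, has norm at most $\epsilon$. The case $\rho=1$ is the weaker scaled KKT condition; see Birgin et al. [2016] for the distinction.

An incremental first-order oracle (IFO) call takes an index $i$ and a point $x$, and returns $(\ell_i(x),\nabla\ell_i(x))$. The *IFO complexity* is the least number of calls with which a randomized algorithm returns a solution with probability at least $2/3$ on every instance. Algorithms know the parameters, may reuse examples, and may query unsafe points. Tildes hide polylogarithmic factors in the parameters and in the inverse failure probability.

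## 4 Continual Learning as Constrained Nonconvex Optimization

This section states the complexity bounds, and Section 5 describes the algorithm. All proofs of theorems and lemmas appear in Appendix A.

### 4.1 The Stability–Plasticity Trade-off

**Theorem 4.1.** There is a universal $c_0>0$ such that, under Assumption 3.1 and for $\epsilon\le c_0\min\{L\Delta/\sigma,\ \sigma^3/(L\Delta)\}$, the IFO complexity is

$$\tilde\Theta\left(\frac{\bar\rho^{\,2}L\sigma\Delta}{\epsilon^3}+\frac{K\sigma^2\Delta^2}{\delta^2\epsilon^2}\right). \tag{3}$$

The lower bound has no logarithmic loss. For any $p\in(0,1)$, Algorithm 1 attains the upper bound, and with probability at least $1-p$ it returns a solution and visits only safe models.

For $\rho=\infty$, this is the formula in the abstract. Equivalently, let $N_K=L\sigma\Delta/\epsilon^3+K\sigma^2/\epsilon^2$. With a budget of $N\gg N_K$ calls, the least forgetting compatible with $\epsilon$-stationarity is

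$$\delta=\tilde\Theta\big(\Delta\sqrt{N_K/N}\big).$$

Up to $K\approx L\Delta/(\sigma\epsilon)$, additional tasks affect only logarithmic factors.

The upper bound uses only independent draws from each task. It therefore also holds for population losses, provided the memory can supply that many fresh examples.

**Remark 4.2.** Suppose in addition that, on safe models, $\|\nabla g\|\le G$ and $\|\sum_k\lambda_k\nabla f_k\|\ge\mu\|\lambda\|_1$ for all $\lambda\ge0$ supported on $\{k:F_k>0\}$. Take $\rho=\max\{1,2G/\mu\}$, a sufficiently small $\epsilon\le\mu/2$, and $\delta=\epsilon/\rho$.

If $\|\lambda\|_1>\rho$, the left side of (2) exceeds $\mu\|\lambda\|_1/2$, so (2) fails. Every solution is therefore an ordinary KKT point of (1), with stationarity, feasibility and complementarity errors at most $\epsilon$. It is found in $\tilde O(K\epsilon^{-4})$ calls. Compared with the $\epsilon^{-5}$ rate of X. Chen et al. [2025], this uses smoothness of each example but no variance bound on loss values.

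### 4.2 Finite Memories and Task Sequences

**Theorem 4.3.** Drop the variance bound from Assumption 3.1. Let $n=\sum_{k\ge1}|P_k|\ge2$ and $|C|\le n$. The full-pass version of Algorithm 1 gives the guarantee of Theorem 4.1 with

$$\tilde O\left(n+\frac{\bar\rho\sqrt n\,L\Delta}{\epsilon^2}+K^{1/3}n^{2/3}\Big(\frac{L\Delta^2}{\delta\epsilon^2}\Big)^{2/3}\right)$$

calls. If $\epsilon^2\le c_0L\Delta/\sqrt n$, then $\Omega(\bar\rho\sqrt n\,L\Delta/\epsilon^2)$ calls are necessary for every choice of the sizes $|P_k|$.

The two bounds match for all sufficiently small $\epsilon$. This includes $K=n$, where every stored example is its own task.

**Corollary 4.4.** Suppose $S\le K$ tasks arrive in sequence. Each finished task becomes protected, relative to its loss at that moment, and at most $K$ tasks are ever protected. Suppose all tasks satisfy parts 1 and 2 of Assumption 3.1, task $s$ has gap at most $\Delta_s$ on arrival, and $\Delta=\sum_s\Delta_s$.

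For $\epsilon$ as in Theorem 4.1, the whole sequence can be learned within the bound (3) plus $\tilde O(KS)$ calls. With probability at least $1-p$, each task ends at a solution, and no protected loss ever exceeds its reference value by more than $\delta$.

## 5 Adaptive Methods for Replay

### 5.1 GEM, A-GEM and NCCL

We say that a method uses *oblivious replay* if the sequence of previous tasks addressed by its replay calls can be drawn before the run, independently of the losses. It may still adapt its query points, its step sizes and its choice of examples within a task. Sweeping through all tasks and sampling a fixed memory uniformly are both oblivious. This covers the replay rules of GEM, A-GEM and NCCL with a fixed memory.

**Theorem 5.1.** Under the conditions of Theorem 4.1, every method with oblivious replay needs $\Omega(K\bar\rho^{\,2}L\sigma\Delta/\epsilon^3)$ calls.

For small $\epsilon$, this is $K$ times the optimum. No larger gap is possible, since any method can be simulated by cycling through the tasks and discarding unwanted calls.

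### 5.2 Ledger Replay

Our method keeps a *ledger* $z\approx F(x)-\frac58\delta\mathbf 1$. This is a measured, per-task counterpart of the cumulative forgetting term of Han et al. [2023]. Training runs for at most $J\ge10$ rounds, with parameters

$$\iota=\ln\frac{10KJ}{p},\qquad \tau=\frac{\delta}{4\ln(12K)},\qquad \kappa=\frac{\tau}{100\iota},$$

$$\gamma=\frac{5\Delta}{J},\qquad r=\frac{3\gamma}{\epsilon},\qquad \theta=\frac{25\Delta}{\tau\sqrt J},\qquad \zeta=\frac{\kappa}{r\sqrt J}.$$

With $u^+=\max\{u,0\}$, define the penalty

$$\Phi(z)=\sum_{k=1}^K\phi(z_k),\qquad \phi(u)=\frac\Delta K\cosh(u^+/\tau).$$

The natural task weights are $\nabla\Phi(z)$. Variance reduction needs a fixed weighted objective over a long path, whereas these weights can change arbitrarily quickly. Estimating every task gradient to full accuracy would resolve this, but would multiply the cost by $K$.

Instead, in a round that starts with ledger $\bar z$, we take steps using the stiffer penalty

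$$\tilde\Phi(z)=\tfrac12\Phi(\bar z^+)+\tfrac12\Phi(2z-\bar z^+),$$

and we measure progress using $\Phi$. Convexity gives $\tilde\Phi\ge\Phi$, and the two agree at $\bar z$. Ending the round once the measured progress reaches $\gamma$ keeps $\tilde\Phi-\Phi\le\gamma$. This controls the weights however far the model has moved.

**Lemma 5.2.** Let $\Phi(\bar z)\le4\Delta$ and $\bar\lambda=\nabla\Phi(\bar z)$. If $\tilde\Phi(z)-\Phi(z)\le\gamma$, then $\Phi(z)\le6\Delta$, $\max_kz_k\le\delta/4$, and

$$\|\nabla\Phi(z)-\bar\lambda\|_1\le\|\nabla\tilde\Phi(z)-\bar\lambda\|_1\le\theta.$$

Each round therefore needs only one accurate gradient estimate, for the weights $\bar\lambda$. Individual task gradients are multiplied by a correction of size $\theta\propto J^{-1/2}$. Their estimates can be $J$ times cheaper, which cancels the number of rounds.

In the algorithm, a *tracker* is the variance-reduced gradient estimator of Lemma A.1.

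**Algorithm 1 (Ledger Replay).** Start from $\bar x=x^0$ and $\bar z=-\frac58\delta\mathbf 1$. Repeat the following at most $J$ times.

1. **Fix the replay weights.** If $\Phi(\bar z)>4\Delta$, abort. Otherwise set
$$\bar\lambda=\nabla\Phi(\bar z),\qquad h=g+\sum_k\bar\lambda_kf_k,\qquad \bar\epsilon=\epsilon\max\Big\{1,\frac{\|\bar\lambda\|_1-\theta}{\rho}\Big\},$$
$$\eta=\min\Big\{\frac{\gamma}{\bar\epsilon},\ \frac{\zeta}{8L},\ \frac{\bar\epsilon}{128L(1+\|\bar\lambda\|_1)}\Big\}.$$
Start a tracker $v_t$ for $\nabla h$ with accuracy $\bar\epsilon/16$. Start a tracker for each $\nabla f_k$, $k\ge1$, with accuracy $\zeta$, and let these form the rows of $A_t$. Set $(y_0,z_0,u_0)=(\bar x,\bar z,0)$.

2. **Descend.** For $t=0,1,\dots$, put $a_t=v_t-A_t^\top\bar\lambda$ and compute
$$d_t\in\arg\min_{\|d\|\le\eta}\big\{\langle a_t,d\rangle+\tilde\Phi(z_t+A_td)\big\},$$
$$\lambda_t=\nabla\tilde\Phi(z_t+A_td_t),\qquad w_t=a_t+A_t^\top\lambda_t,$$
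$$(y_{t+1},z_{t+1},u_{t+1})=(y_t+d_t,\ z_t+A_td_t,\ u_t+\langle a_t,d_t\rangle).$$
Write $E_t=u_t+\Phi(z_t)-\Phi(\bar z)$.
   - If $E_{t+1}\le-\gamma$, rescale $d_t$ by a factor in $(0,1]$ so that $E_{t+1}=-\gamma$, and go to step 3.
   - Otherwise, if $\|w_t\|\le\bar\epsilon/2$, return $y_{t+1}$ with multiplier $\lambda_t$.

3. **Audit.** Let $(y,z)$ be the final model and ledger of step 2. For each $k$, let $X_k$ be $\bar z_k$ plus the mean of $\ell_i(y)-\ell_i(\bar x)$ over $\lceil\sigma^2/\zeta^2\rceil$ fresh draws from $P_k$. Replace $\bar z_k$ by the projection of $X_k$ onto $[z_k-\kappa,z_k+\kappa]$. Set $\bar x=y$.

The *full-pass version* computes the trackers' initial gradients and the audit means exactly.

When $w_t\ne0$, the step is a negative multiple of $a_t+A_t^\top\lambda_t$. It thus has the form of the NCCL update, with one adaptive step size per task. The tracker $v_t$ also adapts what is replayed, since it draws previous tasks in proportion to $\bar\lambda$.

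**Lemma 5.3.** Every round has finitely many steps and path length at most $r$. The conclusions of Lemma 5.2 hold at each $z_t$, and $E_t\le0$. Put $z_t^\star=\bar z+F(y_t)-F(\bar x)$. If all trackers of the round are accurate, then for every $t$,

$$\|z_t^\star-z_t\|_\infty\le\frac{\kappa}{\sqrt J},\qquad g(y_t)+\Phi(z_t^\star)\le g(\bar x)+\Phi(\bar z)+E_t+\frac\gamma2, \tag{4}$$

and any returned pair satisfies (2).

**Proposition 5.4.** For every $J\ge10$, with probability at least $1-p$, either version of Algorithm 1 returns a solution and visits only safe models.

## 6 Conclusion

We have determined the oracle complexity of learning a nonconvex task while retaining each previous task. The forgetting tolerance has a quadratic price. The number of tasks affects only a lower-order term, and achieving this requires an adaptive choice of what to replay.

The results concern stationarity and count only oracle calls. Like GEM, our method stores one gradient vector per task and solves a convex subproblem at each step. We do not show that the last term of Theorem 4.3 is necessary. We also leave open whether uniformly bounded losses allow a smaller second term in (3).

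## A Theoretical Analysis

### A.1 Additional Lemmas

We use the following inequality of Pinelis [1994, Theorem 3.5]. If a Hilbert-space martingale starts at zero and its increments have norms at most $b_1,b_2,\dots$, then its norm ever reaches $a$ with probability at most $2\exp(-a^2/(2\sum_ib_i^2))$.

**Lemma A.1 (tracker).** Let $h=\sum_kc_kf_k$ have nonnegative weights with sum $c>0$, of which $s$ are nonzero. Let $\omega>0$. Consider an adaptively chosen path $y_0,y_1,\dots$ of length at most $r$, with steps at most $\omega/(8cL)$.

One can compute $v_t$ before $y_{t+1}$ is chosen so that, with probability at least $1-3e^{-\iota}$,

$$\|v_t-\nabla h(x)\|\le\omega\quad\text{for all } t \text{ and all } x\in[y_t,y_{t+1}].$$

Initialization takes $O(\iota(s+c^2\sigma^2/\omega^2))$ calls, or one exact evaluation of $\nabla h(y_0)$. The rest takes $O(\iota c^2L^2r^2/\omega^2)$ calls.

**Proof.** By scaling, assume $c=1$.

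*Initialization.* Put $m=360\sigma^2/\omega^2$. Average $\lceil c_km\rceil$ sampled gradients from each task with $c_k>0$, and combine these averages with weights $c_k$. The mean squared error is at most $\sigma^2/m$, so the error is at most $\omega/6$ with probability at least $0.9$.

Following Nemirovsky and Yudin [1983], form $\lceil4\iota\rceil$ independent copies and select one within $\omega/3$ of more than half of them, if one exists. By Hoeffding's inequality, more than half have error at most $\omega/6$, except with probability $e^{-\iota}$. In that case such a copy exists and has error at most $\omega/2$.

*Updates.* Put $u=\omega/(8L)$ and make $y_0$ the first checkpoint. An iterate becomes a checkpoint when it is at distance at least $u$ from the last one. There are at most $q=\lfloor r/u\rfloor$ new checkpoints, and consecutive checkpoints $y',y$ are within $2u$ of each other.

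At each new checkpoint, add to the estimate the mean of $b=\lceil8q\iota\rceil$ fresh differences $\nabla\ell_i(y)-\nabla\ell_i(y')$. Here the task is drawn with probabilities $c_k$, and $i$ is uniform in that task. This costs at most $2qb=O(\iota q^2)$ calls in total.

The added errors form a martingale with at most $qb$ increments, each of norm at most $4Lu/b=\omega/(2b)$. If $q\ge1$, it reaches $\omega/4$ with probability at most $2e^{-b/(8q)}\le2e^{-\iota}$. Finally, every point of $[y_t,y_{t+1}]$ is within $2u$ of the latest checkpoint, which contributes error at most $\omega/4$. ∎

**Lemma A.2.** Let $Y_1,\dots,Y_J$ be adapted, with $Y_j\le1$ and $\mathbb E[Y_j+Y_j^2\mid\text{past}]\le1/J$. With probability at least $1-e^{-\iota}$, all partial sums are at most $2\iota$.

**Proof.** Since $e^y\le1+y+y^2$ for $y\le1$, the process $\exp(\sum_{i\le j}Y_i-j/J)$ is a supermartingale. The maximal inequality bounds the failure probability by $e^{1-2\iota}\le e^{-\iota}$. ∎

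The next lemma spreads each link of a chain over all examples, in the spirit of Peng et al. [2026]. It confines the noise to one link, as in Arjevani et al. [2023]. The notation in its proof is local.

**Lemma A.3.** There is a universal $c_1$ with the following property. For all integers $n\ge2$ and $T\ge1$, there are random functions $H_1,\dots,H_n$, with average $H$, such that:

1. each $H_i$ is $c_1\sqrt n$-smooth, and $\|\nabla H_i-\nabla H\|\le c_1\sqrt n$ everywhere;
2. $H(0)-\inf H\le3T$;
3. any algorithm making fewer than $T\lfloor n/2\rfloor$ IFO calls outputs a point with $\|\nabla H\|\le1/8$ with probability at most $1/10$.

**Proof.** *Construction.* Let $d_0=n+10nT^2$ and $y=(y_1,\dots,y_T)\in(\mathbb R^{d_0})^T$. Let $a\in\mathbb R^{d_0}$ be the unit vector whose first $n$ entries equal $n^{-1/2}$. Fix the following smooth functions, all with universally bounded first and second derivatives:

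- a bounded $\varphi:\mathbb R\to\mathbb R$ with $\varphi(u)=u$ on $[-2,2]$ and $0\le\varphi'\le1$;
- a cutoff $\vartheta:\mathbb R\to[0,1]$ with $\vartheta(0)=1$ and $\vartheta=0$ on $[1,\infty)$;
- bumps $b_1,b_2:\mathbb R^{d_0}\to[0,1]$ that are nonincreasing functions of the distance to $a$. The first equals $1$ up to distance $1/8$ and $0$ from distance $1/4$. The second equals $1$ up to distance $1/4$ and $0$ from distance $1/2$.

Put $m_i(v)=\sqrt n\,\varphi(v_i)$ and $m=\frac1n\sum_{i\le n}m_i$. Then $|m(v)|\le\|v\|$ and $\|\nabla m\|\le1$, and $m(v)=\langle a,v\rangle$ when $\|v\|\le2$.

Set $G_1=1$, $G_l=b_1(y_{l-1})$ for $l\geq 2$, and $\Theta_l=\vartheta(\sum_{l'\ge l}b_2(y_{l'}))$. Define

$$H=\tfrac12\|y\|^2-\sum_lG_l\,(m(y_l)+2),\qquad H_i=H+\sum_lG_l\Theta_l\,\big(m(y_l)-m_i(y_l)\big).$$

The $H_i$ average to $H$. We present them to the algorithm in the variable $x=Uy$, where $U$ is a uniformly random orthogonal matrix.

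*Parts 1 and 2.* The values, gradients and Hessians of $m$ and $m_i$ are $O(\sqrt n)$. Each term of the sum in $H$ involves at most two consecutive blocks. Splitting the terms by parity gives two block-diagonal Hessians, so $\|\nabla^2H\|=O(\sqrt n)$.

The function $V=\sum_{l'\ge l}b_2(y_{l'})$ is nonnegative and has a bounded block-diagonal Hessian. Hence $\|\nabla V\|^2=O(V)$. Since $\vartheta$ vanishes on $[1,\infty)$, the first two derivatives of $\Theta_l$ are $O(1)$.

If $G_{l'}\ne0$ for some $l'>l$, then $b_2(y_{l'-1})=1$ and so $\Theta_l=0$. The open sets $\{G_l\Theta_l\ne0\}$ are therefore disjoint. On a dense open set, $H_i-H$ is locally a single term or zero, and its first two derivatives are $O(\sqrt n)$. Continuity extends these bounds everywhere, which proves part 1.

Part 2 follows from $H(0)=-2$ and $H\ge\sum_l(\frac12\|y_l\|^2-\|y_l\|-2)\ge-\frac52T$.

*Location of stationary points.* We have

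$$\nabla_{y_l}H=y_l-G_l\nabla m(y_l)-(m(y_{l+1})+2)\nabla b_1(y_l),$$

where the last term is absent for $l=T$. Suppose $\|\nabla H\|\le1/8$. If $\|y_l\|\ge2$, the last term vanishes and this block has norm at least $1$. So all $\|y_l\|<2$, which gives $\nabla m(y_l)=a$ and $m(y_l)+2>0$.

Suppose $l$ is the first index with $\|y_l-a\|>1/8$. Then $G_l=1$, and $-\nabla b_1(y_l)$ is a nonnegative multiple of $y_l-a$. Thus $\|\nabla_{y_l}H\|\ge\|y_l-a\|>1/8$, a contradiction. In particular, $\|y_T-a\|\le1/8$.

*Part 3.* Count the output as one more call, and divide the calls into $T$ stages of $\lfloor n/2\rfloor$ calls each. Consider a simulated oracle that, in stage $l$, replaces $b_1(y_{l'})$ and $b_2(y_{l'})$ by zero for all $l'\ge l$. It answers using

$$\tfrac12\|x\|^2-G_l\,(m_i(y_l)+2)+\text{a known function of }(i,y_1,\dots,y_{l-1}).$$

Its answer depends on $U$ only through the columns of the earlier blocks and column $i$ of block $l$. Reveal these columns. Given all revealed columns, the others form a uniformly random orthonormal basis of the orthogonal complement.

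Fix a query in stage $l$ and a block $l'\ge l$. Restrict $y_{l'}$ and $a$ to the unrevealed coordinates, obtaining $y'$ and $a'$. Then $\|a'\|^2\ge1/2$, and $y'$ has a rotation-invariant conditional law in dimension at least $d_0-n$.

The event $\|y_{l'}-a\|\le1/2$ requires $y'\ne0$ and $\cos^2\angle(y',a')\ge1/2$. By Markov's inequality, it has probability at most $2/(d_0-n)$. There are at most $nT^2/2$ query–block pairs, so with probability at least $9/10$ none of these events occurs.

In that case the simulated and true functions agree near every query, so the two runs coincide. The output then has $\|y_T-a\|>1/2$, and hence $\|\nabla H\|>1/8$. ∎

### A.2 Proofs of the Upper Bounds

The function $\phi$ is continuously differentiable, nondecreasing and log-convex. It satisfies $0\le\phi'\le\phi/\tau$, and $0\le\phi''\le\phi/\tau^2$ away from zero. Therefore, for $\|e\|_\infty\le\tau/10$,

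$$\Phi(z+e)\le\tfrac76\Phi(z),\qquad \Phi(z+e)\le\Phi(z)+\langle\nabla\Phi(z),e\rangle+\sum_k\phi(z_k)\frac{e_k^2}{\tau^2}. \tag{5}$$

The parameters satisfy

$$\gamma\le\Delta/2,\qquad \theta\zeta r=5\gamma\kappa/\tau\le\gamma/20,\qquad \theta\zeta\le\epsilon/60. \tag{6}$$

**Proof of Lemma 5.2.** Put $a=\bar z^+$ and $w=2z-a$, so that $z$ is their midpoint. Note that $\Phi(a)=\Phi(\bar z)$, $\nabla\Phi(a)=\bar\lambda$ and $\nabla\Phi(w)=\nabla\tilde\Phi(z)$.

Log-convexity and Cauchy–Schwarz give $\Phi(z)\le\sqrt{\Phi(a)\Phi(w)}$. Hence

$$\tfrac12\big(\sqrt{\Phi(w)}-\sqrt{\Phi(a)}\big)^2\le\tilde\Phi(z)-\Phi(z)\le\gamma\le\Delta/2.$$

It follows that $\Phi(w)\le9\Delta$ and $\Phi(z)\le6\Delta$. Since $\phi(z_k)\ge\frac{\Delta}{2K}e^{z_k/\tau}$, we get $z_k\le\tau\ln(12K)=\delta/4$.

Fix $k$. Let $q(s)=\phi'(z_k+s)-\phi'(z_k-s)$ for $0\le s\le s_k:=|w_k-a_k|/2$. Then $q(0)=0$, $q\ge0$, and $q'\le2b_k$ almost everywhere, where $b_k=(\phi(a_k)+\phi(w_k))/\tau^2$. The contribution of coordinate $k$ to $\tilde\Phi(z)-\Phi(z)$ is $\gamma_k=\frac12\int_0^{s_k}q$. Thus

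$$(\phi'(w_k)-\phi'(a_k))^2=q(s_k)^2=\int_0^{s_k}2qq'\le8b_k\gamma_k.$$

By Cauchy–Schwarz,

$$\|\nabla\Phi(w)-\bar\lambda\|_1^2\le8\sum_kb_k\sum_k\gamma_k\le\frac{104\Delta\gamma}{\tau^2}\le\theta^2.$$

The remaining inequality holds coordinatewise, because $\phi'$ is monotone and $z_k$ lies between $a_k$ and $w_k$. ∎

**Proof of Lemma 5.3.** Let $\tilde E_t=u_t+\tilde\Phi(z_t)-\Phi(\bar z)$. Then $\tilde E_0=0$ and $\tilde E_t\ge E_t$.

The subproblem is convex, and its gradient at $d_t$ is $w_t$. Optimality over the ball gives $\langle w_t,d_t\rangle=-\eta\|w_t\|$. By convexity, a full step lowers $\tilde E$ by at least $\eta\|w_t\|$, and a shortened step does not raise it. The stopping rule keeps $E_t\ge-\gamma$. Therefore

$$-\gamma\le E_t\le\tilde E_t\le0.$$

In particular, $\tilde\Phi(z_t)-\Phi(z_t)=\tilde E_t-E_t\le\gamma$, so Lemma 5.2 applies.

Every step except the last lowers $\tilde E$ by at least $\eta\bar\epsilon/2$. The round is therefore finite, with length at most $2\gamma/\bar\epsilon+\eta\le3\gamma/\bar\epsilon\le r$. These facts do not use tracker accuracy. Together with the choice of $\eta$, they verify the hypotheses of Lemma A.1.

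Now assume the trackers are accurate, and put $e=z_t^\star-z_t$. Integrating the gradient errors along the path gives

$$\|e\|_\infty\le\zeta r=\frac\kappa{\sqrt J},\qquad h(y_t)-h(\bar x)\le\sum_{s<t}\langle v_s,d_s\rangle+\frac{3\gamma}{16}.$$

We also have the identities

$$u_t=\sum_{s<t}\langle v_s,d_s\rangle-\langle\bar\lambda,z_t-\bar z\rangle,\qquad g(y_t)-g(\bar x)=h(y_t)-h(\bar x)-\langle\bar\lambda,z_t^\star-\bar z\rangle.$$

Hence $g(y_t)-g(\bar x)\le u_t+3\gamma/16-\langle\bar\lambda,e\rangle$. Adding (5) at $z_t$ yields

$$g(y_t)+\Phi(z_t^\star)-g(\bar x)-\Phi(\bar z)\le E_t+\frac{3\gamma}{16}+\langle\nabla\Phi(z_t)-\bar\lambda,e\rangle+\frac{6\Delta\kappa^2}{J\tau^2}.$$

By Lemma 5.2 and (6), each of the last two terms is at most $\gamma/20$. This proves (4).

At a returned point, the vector in (2) is $\nabla h+\sum_k(\lambda_{t,k}-\bar\lambda_k)\nabla f_k$. It differs from $w_t=v_t+A_t^\top(\lambda_t-\bar\lambda)$ by at most $\bar\epsilon/16+\theta\zeta$, so its norm is at most $\bar\epsilon$. Finally, $\|\lambda_t\|_1\ge\|\bar\lambda\|_1-\theta$ gives $\bar\epsilon\le\epsilon\max\{1,\|\lambda_t\|_1/\rho\}$. ∎

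**Proof of Proposition 5.4.** *One audit.* Condition on the history before an audit, in a round whose trackers were accurate. Let $z^\star$ be the final $z_t^\star$, and write the new ledger as $z^\star+\xi$.

Writing a loss difference as a line integral shows that $\ell_i(y)-\ell_i(\bar x)$ has variance at most $\sigma^2r^2$. So $X_k$ has mean $z_k^\star$ and variance at most $\zeta^2r^2=\kappa^2/J$.

By (4), the projection interval contains $[z_k^\star-\kappa/2,z_k^\star+\kappa/2]$. Projection therefore does not increase the distance to $z_k^\star$. It moves $X_k$ by at most $(|X_k-z_k^\star|-\kappa/2)^+\le(X_k-z_k^\star)^2/(2\kappa)$. Consequently,

$$|\xi_k|\le\frac{3\kappa}2,\qquad \mathbb E\xi_k^2\le\frac{\kappa^2}{J},\qquad |\mathbb E\xi_k|\le\frac{\kappa}{2J}. \tag{7}$$

In the full-pass version, $\xi=0$.

By (5), $\Phi(z^\star)\le7\Delta$, and the audit raises the penalty above $\Phi(z^\star)$ by at most

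$$W=\langle\nabla\Phi(z^\star),\xi\rangle+\sum_k\phi(z_k^\star)\xi_k^2/\tau^2.$$

Put $Y=\tau W/(14\Delta\kappa)$ and $\pi_k=\phi(z_k^\star)/(7\Delta)$, so that $\sum_k\pi_k\le1$. Then $|Y|\le0.55\sum_k\pi_k|\xi_k|/\kappa\le1$. From (7) and Jensen's inequality,

$$\mathbb EY^2\le\frac{0.31}{J},\qquad \mathbb EY\le\frac1{4J}+\frac{\kappa}{2J\tau}\le\frac{0.3}J.$$

*All rounds.* Set $\xi=0$ and $W=0$ in rounds with no audit or with an inaccurate tracker. Lemma A.2 applies to the sequence of $Y$'s, and by (7) to each of the $2K$ sequences $\pm\xi_k/(2\kappa)$. Except with probability $(3(K+1)J+2K+1)e^{-\iota}\le p$, the following all hold:

- every tracker is accurate;
- all partial sums of each $\xi_k$ have magnitude at most $4\kappa\iota=\tau/25$;
- all partial sums of $W$ are at most $28\Delta\kappa\iota/\tau\le\Delta/2$.

Work on this event. Let $\Psi_j=g(\bar x)-\inf g+\Phi(\bar z)$ after $j$ audits. Then $\Psi_0\le2\Delta$, and $\Psi_j\ge\Phi(\bar z)\ge\Delta$. Each audited round ends with $E_t=-\gamma$, so (4) gives

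$$\Psi_j\le\tfrac52\Delta-j\gamma/2.$$

Thus the algorithm never aborts. It cannot complete $J$ audits, since that would give $\Psi_J\le0$. It therefore returns a pair, which satisfies (2) by Lemma 5.3.

At every iterate, $z_t^\star-(F(y_t)-\frac58\delta\mathbf 1)$ is the sum of the earlier audit errors. Hence

$$\big\|z_t-F(y_t)+\tfrac58\delta\mathbf 1\big\|_\infty\le\tau/25+\kappa\le\delta/8.$$

Since $z_{t,k}\le\delta/4$, every iterate is safe. If the returned multiplier has $\lambda_{t,k}>0$, then $2z_{t+1,k}>\bar z_k^+\ge0$, and so $F_k(y_{t+1})>\delta/2$. ∎

**Proof of the upper bound in Theorem 4.1.** By Lemma A.1, one round, including its audit, costs

$$\tilde O\left(K+(\sigma^2+L^2r^2)\Big(\frac K{\zeta^2}+\frac{(1+\|\bar\lambda\|_1)^2}{\bar\epsilon^2}\Big)\right).$$

The abort rule gives $\|\bar\lambda\|_1\le4\Delta/\tau$. The definition of $\bar\epsilon$ gives $\|\bar\lambda\|_1\le\theta+\rho\bar\epsilon/\epsilon$. Together with (6), these imply $(1+\|\bar\lambda\|_1)/\bar\epsilon=\tilde O(\bar\rho/\epsilon+1/\zeta)$.

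Substituting $r=15\Delta/(J\epsilon)$ and $1/\zeta=15\Delta/(\kappa\epsilon\sqrt J)$, the total cost is

$$\tilde O\left(KJ+\Big(\sigma^2+\frac{L^2\Delta^2}{J^2\epsilon^2}\Big)\Big(\frac{K\Delta^2}{\delta^2\epsilon^2}+\frac{J\bar\rho^{\,2}}{\epsilon^2}\Big)\right). \tag{8}$$

Take $J=10+\lceil L\Delta/(\sigma\epsilon)\rceil$, which makes the first bracket $O(\sigma^2)$. The condition on $\epsilon$ implies $\epsilon\le c_0\sigma$ and $J=O(\sigma^2/\epsilon^2)$. Since $1\le\bar\rho\le\Delta/\delta$, the bound (8) reduces to (3). Correctness is Proposition 5.4. ∎

**Proof of the upper bound in Theorem 4.3.** Exact initializations and audits cost $O(n)$ per round. The tracker updates do not use $\sigma$. The same count gives

$$\tilde O\left(nJ+\frac{KL^2\Delta^4}{J^2\delta^2\epsilon^4}+\frac{\bar\rho^{\,2}L^2\Delta^2}{J\epsilon^4}\right).$$

The claim follows with

$$J=10+\left\lceil\frac{\bar\rho L\Delta}{\sqrt n\,\epsilon^2}+\Big(\frac{KL^2\Delta^4}{n\delta^2\epsilon^4}\Big)^{1/3}\right\rceil.\qquad∎$$

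**Proof of Corollary 4.4.** Take $J=10S+\lceil L\Delta/(\sigma\epsilon)\rceil$ and keep one ledger throughout. Until a task becomes protected, hold its coordinate at $-\frac58\delta$ and set its row of $A_t$ to zero. When a round finds a solution, perform the audit and move to the next task.

By Lemma 5.3, such a round raises the potential by at most $\gamma/2$ before the audit. Starting task $s$ raises it by at most $\Delta_s$. The proof of Proposition 5.4 therefore gives

$$\Psi_j\le\tfrac52\Delta+S\gamma-j\gamma/2\le3\Delta-j\gamma/2.$$

The algorithm never aborts. All tasks finish within $J$ rounds, since otherwise $\Psi_J\le\Delta/2$. The ledger bounds are unchanged, and (8) with $S\le K$ gives the cost. ∎

### A.3 Proofs of the Lower Bounds

All instances start at $x^0=0$ and have a distinguished scalar coordinate $s$. For small $c_0$, the hypotheses of each theorem imply $\epsilon^2\le L\Delta/100$. Put

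$$D=\frac{\Delta}{3\epsilon},\qquad \chi(s)=\int_0^s\min\Big\{1,\frac{Lt^+}{8\epsilon}\Big\}\,dt,\qquad g(s)=-2\epsilon s+2\epsilon\chi(s-D).$$

Every example of the current task has loss $g$. This function is $L$-smooth, has gap $2\Delta/3+8\epsilon^2/L\le\Delta$, and has slope $-2\epsilon$ for $s\le D$.

**Proof of the first term in Theorem 4.1.** For $n\ge2$, set

$$\nu=\frac{96c_1\sqrt n\,\epsilon}{\bar\rho L},\qquad T=\Big\lfloor\frac{\Delta}{288\epsilon\nu}\Big\rfloor.$$

Assume for now that $T\ge1$. Take the functions of Lemma A.3 and let $\hat H_i(y)=24\epsilon\nu H_i(y/\nu)$. Their average $\hat H$ has gap at most $\Delta/4$. Give task $1$ the losses

$$\ell_i(s,y)=\frac4{\bar\rho}\big(2\epsilon\chi(s)+\hat H_i(y)\big),\qquad i=1,\dots,n. \tag{9}$$

These are $L$-smooth, with gradient variance at most $(L\nu)^2$. All other previous tasks have loss zero, so their multipliers must vanish.

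Consider a solution $(s,y)$. Safety gives $2\epsilon\chi(s)\le\bar\rho\delta/4+\Delta/4\le\Delta/2$. On the other hand, $2\epsilon\chi(D)\ge2\Delta/3-8\epsilon^2/L>\Delta/2$. Hence $s<D$ and $g'(s)=-2\epsilon$.

Put $\mu=4\|\lambda\|_1/\bar\rho$. The right side of (2) is at most $\epsilon\max\{1,\mu/4\}$. The $s$-component of the vector in (2) is $2\epsilon(\mu\chi'(s)-1)$, which forces $\mu\ge1/2$. The right side is therefore at most $2\mu\epsilon$.

The $y$-component is $\mu\nabla\hat H(y)$. So $\|\nabla\hat H(y)\|\le2\epsilon$, which gives $\|\nabla H(y/\nu)\|\le1/8$. Each call to this instance can be answered with at most one call to the $H_i$. By Lemma A.3, at least

$$N_0=T\lfloor n/2\rfloor=\Omega(\bar\rho\sqrt n\,L\Delta/\epsilon^2) \tag{10}$$

calls are necessary.

Finally, choose $n=\lfloor(\bar\rho\sigma/(96c_1\epsilon))^2\rfloor$, so that $L\nu\le\sigma$. For small $c_0$ we have $n\ge2$ and $T\ge1$, and $N_0=\Omega(\bar\rho^{\,2}L\sigma\Delta/\epsilon^3)$. ∎

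**Proof of the second term in Theorem 4.1.** We use the change-of-measure argument of Auer et al. [2002]. Let $\psi$ be nondecreasing, equal to $0$ for $s\le0$ and to $1$ for $s\ge D$. Choose it so that $\psi'\le2/D$ and $\psi'$ is $(4/D^2)$-Lipschitz; two quadratic pieces suffice.

Give each previous example the loss $\ell_i(s)=\frac12\sigma D\,\varsigma_i\psi(s)$, with independent signs $\varsigma_i$. Assumption 3.1 holds for every choice of signs, because $|\ell_i'|\le\sigma$ and $2\sigma/D\le L$.

Put $b=\delta/(\sigma D)\le3c_0$. Under the law $\mathbb P_0$, all signs have mean $b/2$. Under $\mathbb P_k$, the signs of task $k$ instead have mean $4b$. The corresponding expected values of $F_k(D)$ are $\delta/4$ and $2\delta$. Take the tasks so large that, under each law, all these heights are within $\delta/8$ of their means with probability at least $0.99$.

On that event under $\mathbb P_0$, no task ever reaches $\delta/2$. A solution then has $\lambda=0$, and so $s>D$. On that event under $\mathbb P_k$, safety requires $s<D$. The output of a correct algorithm thus satisfies $\mathbb P_0(s>D)\ge0.66$ and $\mathbb P_k(s>D)\le0.34$.

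By Pinsker's inequality, the divergence $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)$ between the transcripts is at least $1/5$. Each call reveals at most one sign. By the chain rule, the divergence is $O(b^2)$ times the expected number of calls to task $k$ under $\mathbb P_0$. Summing over $k$ shows that

$$\Omega(K/b^2)=\Omega\big(K\sigma^2\Delta^2/(\delta^2\epsilon^2)\big)$$

calls are necessary. The larger of the two lower bounds is at least half their sum. ∎

**Proof of the lower bound in Theorem 4.3.** Use (9) with the given $n$. The condition on $\epsilon$ ensures $T\ge1$. Distribute these losses among tasks of the prescribed sizes, and put $\pi_k=|P_k|/n$.

Introduce a variable $q\in\mathbb R^K$. Add $\frac{4B}{\bar\rho}(q_k-\langle\pi,q\rangle)$ to every loss of task $k$, for a large constant $B$. These linear terms do not affect smoothness, and they cancel in $\sum_k\pi_kF_k$. Applying the earlier argument to this average shows that a solution has $s<D$ and $\mu\ge1/2$. The right side of (2) is again at most $2\mu\epsilon$.

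Let $\hat\lambda=\lambda/\|\lambda\|_1$, and let $\hat H^{(k)}$ be the average of the $\hat H_i$ over $P_k$. The $q$- and $y$-components of (2) give

$$\|\hat\lambda-\pi\|\le\frac{2\epsilon}B,\qquad \Big\|\nabla\hat H+\sum_k(\hat\lambda_k-\pi_k)(\nabla\hat H^{(k)}-\nabla\hat H)\Big\|\le2\epsilon.$$

By Lemma A.3, the differences $\nabla\hat H^{(k)}-\nabla\hat H$ are uniformly bounded. For large $B$, it follows that $\|\nabla\hat H\|\le3\epsilon$, that is, $\|\nabla H\|\le1/8$. Hence (10) applies. ∎

**Proof of Theorem 5.1.** Use the instance for the first term of Theorem 4.1, and place the hard task at a uniformly random index. Suppose an oblivious method makes at most $KN_0/10$ calls.

The expected number of entries addressing the hard task, among the first $\lfloor KN_0/10\rfloor$ entries of its schedule, is at most $N_0/10$. By Markov's inequality, the method makes $N_0$ or more calls to that task with probability at most $1/10$.

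Apply Lemma A.3 to the method stopped just before its $N_0$-th call to the hard task. The method finds a solution without reaching that call with probability at most $1/10$. Its total success probability is therefore at most $1/5<2/3$. ∎
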